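# On the complexity of trust region subproblems with m quadratic constraints

Claude

*Autonomous unpublished manuscript*

We consider the global minimization of a quadratic function of $n$ variables subject to $m$ quadratic inequalities, one of which defines an ellipsoid. For fixed $m$ the problem is known to be solvable in time $n^{O(m)}$. It is proved that a randomized algorithm solves every feasible instance, with error $\varepsilon$ in the objective and in the constraints, in time $n^{m+O(1)}$ times a polynomial in $\log(1/\varepsilon)$ and the bit length of the data. The constant in the exponent does not depend on $m$, and no regularity assumption is made. It is also proved that, under the strong exponential time hypothesis, the exponent cannot be less than $m-1$ when $m\ge4$, even if all the constraints are ellipsoids. The algorithm rests on a bound for the total number of steps needed to follow all the paths of a homotopy, in which the condition number appears only through its logarithm.

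*Key words:* Trust region subproblem, quadratic constraints, global optimization, homotopy methods, computational complexity.

## 1. Introduction

This paper concerns the cost of solving the problem

$$\min_{x\in\mathbb R^n}\ q_0(x) \tag{1.1}$$

subject to

$$q_i(x)\le0,\qquad i=1,\dots,m, \tag{1.2}$$

where the $q_i$ are polynomials of degree at most two with rational coefficients, and the Hessian of $q_1$ is positive definite. The other functions need not be convex. We assume that (1.2) has a solution, and we denote the optimal value by $v^*$. For a rational $\varepsilon\in(0,1)$, an *$\varepsilon$-solution* is a point $x$ such that

$$q_0(x)\le v^*+\varepsilon,\qquad q_i(x)\le\varepsilon,\quad i=1,\dots,m. \tag{1.3}$$

We let $L$ be a bound on the bit length of $\varepsilon$ and of each coefficient. Time is measured in bit operations.

The case $m=1$ is the usual trust region subproblem (Moré and Sorensen, 1983). The case $m=2$ contains the subproblem of Celis, Dennis and Tapia (1985). For that subproblem, assuming strict feasibility, Yuan (1990) showed that the multipliers at a global solution can be chosen so that the Hessian of the Lagrangian has at most one negative eigenvalue, and that such an eigenvalue can occur. He suggested applying Newton's method to the optimality equations, and he pointed out the obstacle that the Hessian may become singular.

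Polynomial solvability for fixed $m$ is now well understood. Barvinok (1993) gave a feasibility test for homogeneous quadratic equations, from which Bienstock (2016) derived a polynomial algorithm for $\varepsilon$-solutions. Grigoriev and Pasechnik (2005) solve systems of $m$ quadratic equations in $n^{O(m)}$ operations, and Kamminga and Rudolph (2024) give a parallel algorithm based on their method. For $m=2$, see also Sakaue, Nakatsukasa, Takeda and Iwata (2016) and Consolini and Locatelli (2017).

These results leave open how much each constraint really costs. A generic problem has $2^m\binom nm$ complex stationary points at which all the constraints are active (Nie and Ranestad, 2009). The best explicit general bound known to us follows from the symbolic method of Safey El Din and Schost (2018). It needs genericity assumptions and is quadratic in the number of stationary points, which gives $n^{2m+O(1)}$.

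Numerical homotopy methods treat the stationary points one at a time, but their step counts are bounded by powers of a condition number. They find all the zeros of a *random* system in average time linear in the number of zeros (Beltrán and Pardo, 2011). For a given system that is perturbed by a random amount $\sigma$, the bounds grow like $1/\sigma$ (Bürgisser and Cucker, 2011), which in our setting is exponential in $L$. Paths of logarithmic length exist, but their construction uses the unknown zero (Beltrán and Shub, 2009).

Our main result, Theorem 3.1, is that a randomized algorithm finds an $\varepsilon$-solution of any feasible problem (1.1)–(1.2) in time

$$2^m\binom{n+m}{m}(n+m+L)^{\kappa}, \tag{1.4}$$

where $\kappa$ is an absolute constant. The product of the first two factors is at most $11n^m$ if $m\le n$. Theorem 4.1 shows that, under the strong exponential time hypothesis, time $n^{m-1-\delta}L^{O(1)}$ is impossible for every fixed $m\ge4$ and $\delta>0$. Under that hypothesis, therefore, the best exponent of $n$ is $m$, up to an additive constant that is independent of $m$.

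The algorithm follows straight line homotopies, with start systems of the kind introduced by Morgan and Sommese (1987). Series predictors whose range is limited by the nearest singularity are used by Telen, Van Barel and Verschelde (2020), and a posteriori validation of a predictor by Guillemot and Lairez (2024). Algebraic functions are controlled through the values that they omit in the work of Binyamini and Novikov (2019). The step that we believe to be new is Theorem 2.2. It uses the fact that a singularity obstructs only the paths that run into it, so that its cost need not be charged to all the paths.

Section 2 contains the results on homotopies, and Section 3 applies them to (1.1)–(1.2). The lower bound is proved in Section 4, and some remaining questions are mentioned in Section 5.

## 2. Properties of the homotopy paths

In this section and the next, $|\cdot|$ is the maximum norm of a vector or the induced norm of a matrix. A complex number is called rational if its real and imaginary parts are rational.

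Let $n\ge1$, $k\ge0$, $N=n+k$ and $z=(x,\lambda)\in\mathbb C^n\times\mathbb C^k$. By a *system* we mean a polynomial map $f:\mathbb C^N\to\mathbb C^N$ with the following degrees. Every component has degree at most one in $\lambda$. The first $n$ components have degree at most one in $x$, and the last $k$ have degree at most two in $x$. By the multihomogeneous Bézout theorem (Morgan and Sommese, 1987), a system has at most

$$D=D(n,k)=\sum_j2^j\binom nj\binom kj \tag{2.1}$$

isolated zeros. This number is the coefficient of $a^nb^k$ in $(a+b)^n(2a+b)^k$.

We need a quantitative form of the implicit function theorem.

**Lemma 2.1.** *There is an absolute positive integer $c_0$ with the following property. Let $R\ge2$ and $0<\theta\le(NR)^{-c_0}$. Let $f$ be a system whose coefficients have modulus at most $R$, and suppose that $f(z_0)=0$, $|z_0|\le R$ and $|f'(z_0)^{-1}|\le R$. Let $\mathcal B=\{z:|z-z_0|\le\theta\}$.*

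(i) *Any system $\tilde f$ whose coefficients are within $\theta^2$ of those of $f$ has exactly one zero $\tilde z$ in $\mathcal B$. This zero depends holomorphically on $\tilde f$, it satisfies $|\tilde z-z_0|\le\theta/2$, and*

$$|\tilde f'(z)^{-1}|\le2R,\qquad|z-\tilde z|\le2R|\tilde f(z)|,\qquad z\in\mathcal B. \tag{2.2}$$

(ii) *If $f$ is rational and a rational point of $\mathcal B$ is given, then $z_0$ can be computed to within $\gamma\le\theta$ in time polynomial in the length of the data and $\log(1/\gamma)$.*

**Proof.** For a system with coefficients of modulus at most one, the value and the first two derivatives are bounded by $(NR)^{O(1)}$ on $\mathcal B$. Hence, if $c_0$ is large enough,

$$|\tilde f(z_0)|\le\frac{\theta}{4R},\qquad|\tilde f'(z)-f'(z_1)|\le\frac1{8R},\qquad z,z_1\in\mathcal B.$$

The map $z\mapsto z-f'(z_0)^{-1}\tilde f(z)$ therefore has Lipschitz constant at most $1/8$ on $\mathcal B$, and it moves $z_0$ by at most $\theta/4$. The contraction principle gives (i), the fixed point being a uniform limit of holomorphic iterates.

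For (ii), let $z_1$ be the given point. The map $z\mapsto z-f'(z_1)^{-1}f(z)$ reduces the distance to $z_0$ by a factor of at least four. We iterate it $O(\log(1/\gamma))$ times, rounding each iterate to within $\gamma/4$. □

For two systems $g$ and $f$, consider the homotopy

$$H(z,t)=(1-t)g(z)+tf(z), \tag{2.3}$$

and let $J$ be its Jacobian matrix with respect to $z$. For an integer $R\ge2$, we call $H$ *$R$-regular* if the coefficients of $f$ and $g$ have modulus at most $R$, and there are $D$ continuous paths $z_1(t),\dots,z_D(t)$, with distinct starting points, such that

$$H(z_j(t),t)=0,\quad|z_j(t)|\le R,\quad|J(z_j(t),t)^{-1}|\le R,\qquad0\le t\le1. \tag{2.4}$$

By local uniqueness the paths never meet. So their end points are all the isolated zeros of $f$.

Fix such a homotopy, and put

$$\theta=(NR)^{-c_0},\qquad\rho_0=\theta^2/(4R).$$

If $t\in[0,1]$ and $s$ is a complex number with $|s|\le\rho_0$, the coefficients of $H(\cdot,t+s)$ are within $\theta^2/2$ of those of $H(\cdot,t)$. By Lemma 2.1, each path extends holomorphically to the disc of radius $\rho_0$ about $t$, and it is bounded there by $2R$.

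Let $r_j(t)$ be the largest $r\le1/2$ such that $z_j$ extends holomorphically to the open disc of radius $r$ about $t$, with $|z_j|\le2^{37}R$ on that disc. Then

$$r_j(t)\ge\rho_0,\qquad|r_j(t)-r_j(t')|\le|t-t'|. \tag{2.5}$$

The next theorem shows that these radii are, on average, far larger than $\rho_0$.

**Theorem 2.2.** *There is an absolute constant $C$ such that every $R$-regular homotopy satisfies*

$$\sum_{j=1}^D\int_0^1\frac{dt}{r_j(t)}\le CN^2D\log(NR). \tag{2.6}$$

**Proof.** We first study a generic homotopy $\tilde H$ close to $H$, and then we pass to the limit.

After homogenization in $x$, $\lambda$ and $t$, the components of a homotopy are arbitrary sections of the very ample line bundles $\mathcal O(1,1,1)$ and $\mathcal O(2,1,1)$ on $\mathbb P^n\times\mathbb P^k\times\mathbb P^1$. By Bertini's theorem, there are homotopies $\tilde H$ arbitrarily close to $H$ whose components intersect transversally in a smooth irreducible projective curve $\Gamma$. Let $\pi:\Gamma\to\mathbb P^1$ be the coordinate $t$.

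Take $\tilde H$ so close to $H$ that Lemma 2.1 applies on all the discs of radius $\rho_0$ above. For each $t\in[0,1]$ we obtain $D$ holomorphic solutions $\tilde z_j$ of $\tilde H=0$ on the disc about $t$, all bounded by $2R$. Their values at $t$ are distinct, because the points $z_j(t)$ are more than $\theta$ apart and each of them moves by at most $\theta/2$.

Let $a,b,c$ be the hyperplane classes of the three factors. Put $d_i=a+b$ for $i\le n$ and $d_i=2a+b$ for $i>n$. Since $c^2=0$, the class of $\Gamma$ is

$$\prod_i(d_i+c)=\prod_id_i+c\sum_i\prod_{l\ne i}d_l.$$

We have $c\prod_id_i=D$ and $(a+b)\prod_id_i=0$. Moreover $(a+b)c\prod_{l\ne i}d_l\le D$, because $d_i-(a+b)$ is either zero or $a$. Consequently

$$\Delta:=(a+b+c)\cdot\Gamma\le(N+1)D. \tag{2.7}$$

Let $e_p$ be the ramification index of $\pi$ at $p\in\Gamma$. The adjunction and Riemann–Hurwitz formulae give

$$\sum_p(e_p-1)=\big((2k-1)a+(n-1)b+Nc\big)\cdot\Gamma\le2N\Delta. \tag{2.8}$$

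Each of the $N$ coordinates of $z$ is a meromorphic function on $\Gamma$. It is either a constant of modulus at most $2R$, or a nonconstant function of degree at most $\Delta$. Let $S$ consist of the ramification points of $\pi$ and the points at which some coordinate takes one of the values $4R$, $6R$, $\infty$. Then $S$ has at most $5N\Delta$ elements, and (2.7)–(2.8) imply

$$\sum_{p\in S}e_p\le7N(N+1)D. \tag{2.9}$$

Now fix $t\in[0,1]$. Each $\tilde z_j$ defines a local section of $\pi$. Let $\rho_j$ be the largest radius, not exceeding one, such that this section extends to a holomorphic section with values in $\Gamma\setminus S$ on the open disc of radius $\rho_j$ about $t$. We have $\rho_j\ge\rho_0$.

We use Schottky's theorem in the form given by Ahlfors (1938): if $\psi$ is holomorphic in the unit disc and omits the values $0$ and $1$, then

$$\log|\psi(u)|\le\frac{1+|u|}{1-|u|}\big(7+\log^+|\psi(0)|\big).$$

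If $\phi$ is a coordinate of $\tilde z_j$, then $\psi=\phi/(2R)-2$ omits $0$ and $1$ on our disc, and its modulus at the centre is at most three. Hence

$$|\tilde z_j(t+s)|\le2R(27e^{21}+2)\le2^{37}R,\qquad|s|\le\rho_j/2. \tag{2.10}$$

Suppose that $\rho_j<1$. Since $\pi$ is a finite branched covering, the lift of each radius of the disc has an end point in $\Gamma$. One of these end points, $p$ say, belongs to $S$. Otherwise the section would extend across every boundary point, and it would avoid $S$ on a larger disc. We assign the index $j$ to $p$, and we note that $\rho_j=|t-\pi(p)|$.

At most $e_p$ indices are assigned to $p$. Indeed, the segment from $\pi(p)$ to $t$ has only $e_p$ germs of lifts starting at $p$. The lifts under consideration meet no further ramification point, so each is determined by its germ. Different indices give lifts that end at different points above $t$. It follows that

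$$\sum_j\frac1{\rho_j}\le\Psi(t):=D+\sum_{p\in S,\ \pi(p)\ne\infty}\frac{e_p}{\max\{\rho_0,|t-\pi(p)|\}}. \tag{2.11}$$

By (2.9),

$$\int_0^1\Psi(t)\,dt\le D+7N(N+1)D\,\big(2+2\log(1/\rho_0)\big). \tag{2.12}$$

Finally, let $\tilde H$ run through a sequence that converges to $H$. For fixed $t$, the functions $\tilde z_j$ converge to $z_j$ near $t$. By (2.10) and Montel's theorem, $r_j(t)\ge\frac12\limsup\rho_j$. Thus (2.11) gives

$$\sum_j\frac1{r_j(t)}\le2\liminf\Psi(t).$$

Fatou's lemma and (2.12) now yield (2.6). □

An algorithm does not know the radii $r_j(t)$. However, it can find steps of about the right length by testing residuals.

**Theorem 2.3.** *Suppose that we are given $R$, an $R$-regular homotopy and its $D$ starting points, the coefficients and the starting points being rational with entries of bit length at most $B$. Then, for $0<\gamma_0<1$, all the end points can be computed to within $\gamma_0$ in time*

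$$D\,\big(N+B+\log R+\log(1/\gamma_0)\big)^{O(1)}.$$

**Proof.** Let $M=(NR)^{O(1)}$ be a Lipschitz constant of $H(\cdot,t)$ on $|z|\le2^{38}R$, valid for all complex $|t|\le2$. Choose first an integer $K=O(\log(NR))$, and then a positive number $\gamma\le\min\{\gamma_0,\theta,\theta^2/(2M)\}$, such that

$$E:=2^{37-K}R+2(K+1)RM\gamma\rho_0^{-K}\le\min\Big\{1,\frac{\theta}{8R(3K+2)M}\Big\}. \tag{2.13}$$

This is possible with $\log(1/\gamma)=O(\log^2(NR)+\log(1/\gamma_0))$.

We follow each path separately. At the start of a step we have $t\in[0,1)$ and a rational $\hat z$ with $|\hat z-z_j(t)|\le\gamma$. We compute exactly the Taylor coefficients $y_0,\dots,y_K$ of the function $\zeta$ defined by

$$H(\zeta(s),t+s)=H(\hat z,t),\qquad\zeta(0)=\hat z. \tag{2.14}$$

Since $|H(\hat z,t)|\le M\gamma$, Lemma 2.1 shows that $\zeta$ is holomorphic for $|s|\le\rho_0$, where it differs from $z_j(t+s)$ by at most $2RM\gamma$. So $y_l$ differs from the corresponding Taylor coefficient of $z_j$ by at most $2RM\gamma\rho_0^{-l}$.

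We try the step lengths $h=\min\{2^{-i},1-t\}$, $i=1,2,\dots$, in turn. For each of them we form

$$P(u)=\sum_{l=0}^Ky_lh^lu^l.$$

We accept the first $h$ for which, in every component of the polynomial $H(P(u),t+hu)$, the absolute values of the real and imaginary parts of the coefficients sum to at most $\theta/(4R)$.

An accepted step stays on the correct path. For $u\in[0,1]$, inequality (2.2) shows that $|P(u)-z_j(t+hu)|$ is at most $\theta/2$ whenever it is at most $\theta$. The latter holds at $u=0$, so by continuity the distance is at most $\theta/2$ at $u=1$. We then use Lemma 2.1(ii) to reduce the error at $t+h$ to $\gamma$.

Next, every $h\le r_j(t)/2$ passes the test. For such an $h$, Cauchy's estimates give $|P(u)-z_j(t+hu)|\le E$ for all complex $|u|\le1$. The residual polynomial is therefore bounded by $ME$ on the unit disc, and so is each of its coefficients. Its degree is at most $3K+1$, so (2.13) shows that the test is passed.

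Hence every step except the last has length at least $r_j(t)/4$. By (2.5), the integral of $1/r_j$ over such a step is at least $1/5$. Theorem 2.2 shows that the total number of steps on all the paths is $O(N^2D\log(NR))$.

It remains to bound the cost of a step. The number of trials and the bit length of $t$ are $O(\log(1/\rho_0))$. Write $\zeta=\hat z+y$ and multiply (2.14) by $J(\hat z,t)^{-1}$. This gives a polynomial equation $y=G(y,s)$, where every monomial of $G$ either contains $s$ or has degree at least two in $y$. The equation determines $y_1,y_2,\dots$ recursively.

If $d$ is a common denominator of the coefficients of $G$, induction shows that $d^{2l-1}y_l$ has Gaussian integer entries for $l\ge1$. Also $|y_l|\le2R\rho_0^{-l}$. Thus a step requires polynomially many operations on numbers of polynomial length. □

## 3. An algorithm for the problem

We now return to (1.1)–(1.2).

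**Theorem 3.1.** *There are an absolute constant $\kappa$ and a randomized algorithm with the following property. For all $n,m\ge1$ and every feasible problem (1.1)–(1.2) in which $q_1$ has a positive definite Hessian, the algorithm runs within the time (1.4) and returns a rational $\varepsilon$-solution with probability at least $3/4$.*

*If all the constraints are convex, and a strictly feasible rational point with entries of bit length at most $L$ is supplied, then the $\varepsilon$-solution can be required to satisfy (1.2) exactly.*

Put $\ell=n+m+L$. We call a positive number *moderate* if it lies between $2^{-\ell^C}$ and $2^{\ell^C}$, where $C$ is an absolute constant. Each parameter below can be taken to be $2^{\pm\ell^C}$, with $C$ large enough in terms of the earlier choices. There is a fixed number of choices, so the algorithm can compute all the parameters from $\ell$. Because Theorem 2.3 depends only on $\log R$, moderate bounds are all that we need.

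The first task is to express a nearly optimal point as a nonsingular zero of a system. For $w=(u,v)\in\mathbb R^n\times\mathbb R^m$ and $\nu\ge1$, define the penalty function

$$P_w(x)=q_0(x)-u^{\mathrm T}x+\frac\nu2\sum_{i=1}^m\big(q_i(x)-v_i\big)_+^2. \tag{3.1}$$

For a set $I\subseteq\{1,\dots,m\}$ with $k$ elements, let $w_I=(u,(v_i)_{i\in I})$ and

$$F_I(x,\lambda)=\Big(\nabla q_0(x)+\sum_{i\in I}\lambda_i\nabla q_i(x),\ \big(q_i(x)-\lambda_i/\nu\big)_{i\in I}\Big). \tag{3.2}$$

This is a system in the sense of Section 2.

**Lemma 3.2.** *There are moderate numbers $\nu,\omega,\chi,R_1$ such that the following statements hold.*

(i) *Every real $x$ with $P_0(x)\le v^*+\varepsilon$ is an $\varepsilon$-solution.*

(ii) *Let $w$ be uniformly distributed in $[0,\omega]^{n+m}$. With probability at least $7/8$, one of the systems $F_I-w_I$ has a real zero $z_w=(x_w,\lambda)$ such that $|z_w|\le R_1$, $|F_I'(z_w)^{-1}|\le R_1$, and $P_0(x)\le v^*+\varepsilon$ for all real $x$ with $|x-x_w|\le\chi$.*

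**Proof.** The least eigenvalue of the Hessian of $q_1$ is moderate, since this matrix is rational and positive definite. Let $x^*$ be a global solution. There is a moderate $R_0\ge|x^*|$ such that

$$q_0(x)-n|x|+\tfrac12\big(q_1(x)-1\big)_+^2>v^*+n|x^*|+1,\qquad|x|>R_0.$$

For all $\nu\ge1$ and $w\in[0,1]^{n+m}$, the left side is at most $P_w(x)$, while $P_w(x^*)\le v^*+n|x^*|$. Thus $P_w$ has a global minimizer $x_w$ in the cube $|x|\le R_0$. Every $x$ with $P_0(x)\le v^*+\varepsilon$ also lies in this cube.

Let $Q$ be a moderate bound on $|q_0|,\dots,|q_m|$ in the cube, and take $\nu\ge(4Q+2)/\varepsilon^2$. If $P_0(x)\le v^*+\varepsilon$, then $q_0(x)\le v^*+\varepsilon$ and $\frac\nu2q_i(x)_+^2\le2Q+1$. This proves (i).

Choose $\omega\le1$ so that $|P_w-P_0|\le\varepsilon/4$ in the cube for all $w\in[0,\omega]^{n+m}$. Since $P_0(x^*)=v^*$, we have $P_0(x_w)\le v^*+\varepsilon/2$. A moderate Lipschitz bound for $P_0$ on $|x|\le R_0+1$ provides $\chi$.

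Let $I=\{i:q_i(x_w)>v_i\}$ and $\lambda_i=\nu(q_i(x_w)-v_i)$ for $i\in I$. The equation $\nabla P_w(x_w)=0$ gives $F_I(z_w)=w_I$, and we have $|z_w|\le R_2:=\max\{R_0,\nu Q\}$.

For each fixed $I$, the area formula shows that the image under $F_I$ of the set

$$\{z\in\mathbb R^N:|z|\le R_2,\ |\det F_I'(z)|\le\eta\}$$

has volume at most $\eta(2R_2)^N$. So $w_I$ belongs to this image with probability at most $\eta(2R_2/\omega)^N$. For a moderate $\eta$, the sum of these probabilities over all $I$ is at most $1/8$. Outside these events $|\det F_I'(z_w)|>\eta$, and Cramer's rule provides $R_1$. □

The second task is to construct regular homotopies. We identify $x$ and $\lambda$ with the monic polynomials

$$X(T)=T^n+\sum_{l=1}^nx_lT^{l-1},\qquad\Lambda(T)=T^k+\sum_{l=1}^k\lambda_lT^{l-1},$$

and we define the start system $g$ by

$$g_i=\Lambda(i)X(i)\quad(1\le i\le n),\qquad g_i=\Lambda(i)X(i)X(i+k)\quad(n<i\le N). \tag{3.3}$$

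To obtain a zero, choose $k$ of the indices $i$ as the roots of $\Lambda$, and make one factor involving $X$ vanish in each of the other $n$ equations. This gives $D$ distinct integer zeros, which can be listed in polynomial time per zero.

At each of these zeros, exactly one factor of each equation vanishes. After reordering and scaling its rows, the Jacobian is therefore block diagonal with Vandermonde blocks. Since the Jacobian is a nonsingular integer matrix, both the zeros and the inverse Jacobians have moderate bounds.

**Lemma 3.3.** *Let $k\le m$, let $f_0$ be a system whose coefficients have a moderate bound, and let $\sigma\le1$ be moderate. There are moderate powers of two $R$ and $\delta$ with the following property. Let $\xi$ be a random system in which the real and imaginary parts of all the coefficients are independent and uniform on $\delta\mathbb Z\cap[-1,1)$. Then the homotopy from $g$ to $f_0+\sigma\xi$ is $R$-regular with probability at least $1-2^{-m-3}$.*

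**Proof.** By Lemma 2.1 there is a moderate $\tau\in(0,1)$ such that, for every $\xi$, the $D$ paths exist on $[0,\tau]$ and satisfy (2.4) there with a moderate bound. It suffices to give moderate bounds on $|z|$ and $|J(z,t)^{-1}|$ for all the zeros with $t\in[\tau,1]$. The paths then continue to $t=1$, by compactness and the implicit function theorem.

We shall use the fact that a coefficient of $\xi$ lies in a given disc of radius $r\ge\delta$ with probability at most $(2r)^2$. In the two arguments below, $\eta$ is a negative power of two with $\eta\ge\delta$. The numbers $M_1$ and $M_2$ are moderate, and they do not depend on $\delta$ or on the current $\eta$.

First suppose that $H(z,t)=0$, where $t\in[\tau,1]$ and $|z|>1/\eta$. Homogenize in $x$ and $\lambda$, and divide each of the vectors $(1,x)$ and $(1,\lambda)$ by an entry of largest modulus. Two specified entries then equal one, and one of the two homogenizing entries has modulus less than $\eta$. Replace that entry by zero. Round the real and imaginary parts of the other $N-1$ entries to multiples of $\eta$, and round $t$ up to a multiple of $\eta$.

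There are at most $M_1\eta^{-(2N-1)}$ possible rounded points, and at the one obtained every homogenized component has modulus at most $M_1\eta$. At a fixed rounded point, each component has a monomial whose value is one. The coefficient of that monomial contains $t\sigma$ times a coefficient of $\xi$. Since the components are independent, the probability that such a zero exists is at most

$$M_1\eta^{-(2N-1)}\Big(\frac{2M_1\eta}{\sigma\tau}\Big)^{2N}.$$

This is a moderate multiple of $\eta$. It is at most $2^{-m-4}$ for a moderate value $\eta=\eta_1$.

Next suppose that $H(z,t)=0$, where $t\in[\tau,1]$ and $|z|\le1/\eta_1$, and that $J(z,t)$ is singular or has an inverse of norm greater than $1/\eta$. Then $|J(z,t)y|\le\eta$ for a vector $y$ with $|y|=1$ and $y_l=1$ for some $l$. Round $z$, $t$ and the other entries of $y$ as before. There are at most $M_2\eta^{-(4N-1)}$ possible results, and at the one obtained we have $|H|\le M_2\eta$ and $|Jy|\le M_2\eta$.

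Fix a rounded triple and a component $i$. The number $(Jy)_i$ contains the coefficient of the $l$th variable in $\xi_i$ with multiplier $t\sigma$, and it does not involve the constant term of $\xi_i$. The number $H_i$ contains that constant term with multiplier $t\sigma$. By conditioning successively, we find that the probability of the second event is at most

$$M_2\eta^{-(4N-1)}\Big(\frac{2M_2\eta}{\sigma\tau}\Big)^{4N}.$$

This is at most $2^{-m-4}$ for a moderate value $\eta=\eta_2$. We take $\delta\le\min\{\eta_1,\eta_2\}$, and we let $R$ exceed all the bounds that have been found. □

**Proof of Theorem 3.1.** Take the parameters of Lemma 3.2. Choose a moderate $\theta\le\chi/2$ small enough for Lemma 2.1 to apply to $F_I-w_I$ at any zero satisfying the bounds of Lemma 3.2(ii). Choose a moderate $\sigma\le\theta^2/3$.

The algorithm draws the leading binary digits of a uniform $w\in[0,\omega]^{n+m}$, obtaining a rational $\hat w$ with $|\hat w-w|\le\sigma$. For each $I\subseteq\{1,\dots,m\}$ it draws $\xi$ as in Lemma 3.3. It then applies the procedure of Theorem 2.3, with $\gamma_0=\chi/2$, to the homotopy from (3.3) to

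$$f_I=F_I-\hat w_I+\sigma\xi.$$

It evaluates $P_0$ at the real part of the $x$ component of every computed end point, and it returns a point with the least value.

With probability at least $3/4$, the event of Lemma 3.2(ii) occurs and all $2^m$ homotopies are $R$-regular. Assume that this happens, and let $I$ be the set given by Lemma 3.2. The coefficients of $f_I$ are within $\theta^2$ of those of $F_I-w_I$. By Lemma 2.1, $f_I$ has a nonsingular zero within $\chi/2$ of $z_w$, and this zero must be the end point of a path. Hence one of the points examined is within $\chi$ of $x_w$. The returned point therefore satisfies $P_0\le v^*+\varepsilon$, so it is an $\varepsilon$-solution.

By Theorem 2.3, the running time is $\ell^{O(1)}$ times

$$\sum_k\binom mkD(n,k)=\sum_j2^j\binom nj\binom mj2^{m-j}=2^m\binom{n+m}m.$$

In the exceptional cases, we stop the algorithm if it exceeds this time bound or meets a singular matrix.

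For the last statement, let $x^0$ be the given point. The number $\mu=\min_{1\le i\le m}(-q_i(x^0))$ is moderate. We compute an $\varepsilon'$-solution $x$, where $\varepsilon'\le\mu$, and we return $(1-s)x+sx^0$ with $s=\varepsilon'/\mu$. This point is feasible by convexity. Its objective value exceeds $v^*$ by at most a moderate multiple of $\varepsilon'$, so a moderate $\varepsilon'$ suffices. □

The probability of failure can be made exponentially small by repeating the search and keeping the least value of $P_0$.

## 4. A lower bound

We use the strong exponential time hypothesis of Impagliazzo and Paturi (2001) in its randomized form. It states that for every $\delta>0$ there is an $r$ such that no bounded error algorithm decides $r$-SAT on $b$ variables in time $O(2^{(1-\delta)b})$.

**Theorem 4.1.** *Assume this hypothesis, and fix $m\ge4$ and $\delta>0$. Then no randomized algorithm finds an $\varepsilon$-solution of (1.1)–(1.2), with probability at least $3/4$, in time $O(n^{m-1-\delta})L^{O(1)}$. This holds even if $q_1,\dots,q_m$ all have positive definite Hessians, the origin is strictly feasible, and $L=O(\log n)$.*

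The construction exploits the negative curvature that appears in Yuan's theorem. Let $k=m-1$, and let $\|\cdot\|$ denote the Euclidean or Frobenius norm. If $y\in\mathbb R^k$, $z\in\mathbb R^p$ and $V\in\mathbb R^{p\times k}$ satisfy the $m$ equations $\|z\|^2=1$ and $V^{\mathrm T}z=y$, then

$$\|V\|^2-\|y\|^2=\|V-zy^{\mathrm T}\|^2.$$

Minimizing the left side therefore enforces all $pk$ product relations $V=zy^{\mathrm T}$. At a solution with $y=y^*$, the Lagrangian is $\|V-zy^{*\mathrm T}\|^2-\|y-y^*\|^2$. Its Hessian has $m-1$ negative eigenvalues, and each of them will conceal a separate discrete choice.

**Proof of Theorem 4.1.** In the $k$-orthogonal vectors problem we are given vectors $u_{j,i}\in\{0,1\}^d$, for $1\le j\le k$ and $1\le i\le s$. We must decide whether there are indices $i_1,\dots,i_k$ such that

$$\prod_{j=1}^ku_{j,i_j}(c)=0,\qquad c=1,\dots,d. \tag{4.1}$$

The hypothesis implies that for every $k\ge2$ and $\delta'>0$ there is a $C$ such that this problem, with $d=\lceil C\log s\rceil$, has no bounded error algorithm running in time $O(s^{k-\delta'})$. See Williams (2005) and Vassilevska Williams (2018).

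Given an instance with $k=m-1$, put

$$\mu=\frac1{dk},\quad\beta=\frac\mu{7ks},\quad Y=ks^2,\quad\alpha=\frac{\beta^2}{48Y^2},\quad\eta=\frac\alpha k,\quad M=\frac{2k^2}{\alpha\eta},\quad\varepsilon=\frac{\beta^2}{4(M+2/\alpha+1)}.$$

The variables are $y$, $z$ and $V$, with $p=dks+1$. The entries of $z$ and the rows of $V$ are indexed by the triples $(c,j,i)$ and by one extra index $0$. Write $S_{c,j}=\sum_iz_{c,j,i}$ for $j\le k$, and $S_{c,k+1}=0$. Let $W$ be the sum of the squared residuals of the linear equations

$$V_{(c,j,i),j}=i\,z_{c,j,i},\qquad S_{c,1}=\mu,\qquad S_{c,j+1}=\sum_iu_{j,i}(c)\,z_{c,j,i}, \tag{4.2}$$

where $1\le c\le d$, $1\le j\le k$ and $1\le i\le s$. Define

$$g=\|z\|^2+\alpha(\|V\|^2+\|y\|^2)-1,\qquad h=V^{\mathrm T}z-y.$$

Our problem has the objective and constraint functions

$$\begin{aligned}q_0&=\|V\|^2-\|y\|^2+W-Mg,\\ q_j&=g+\eta h_j\quad(1\le j\le k),\qquad q_m=g-\eta\sum_{j=1}^kh_j.\end{aligned} \tag{4.3}$$

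In each constraint, the quadratic terms that come from $h$ are bounded in modulus by $\frac\alpha2(\|z\|^2+\|V\|^2)$. Hence all the constraint Hessians are positive definite. Every constraint function equals $-1$ at the origin.

First suppose that (4.1) holds. Let $y=(i_1,\dots,i_k)$ and

$$z_{c,j,i_j}=\mu\prod_{l<j}u_{l,i_l}(c),$$

and let the other $z_{c,j,i}$ be zero. The squares of these entries sum to at most $\mu\le1/2$. Since $\|y\|^2\le Y$ and $6\alpha Y\le1$, the intermediate value theorem gives an $r\in[1-3\alpha Y,1]$ such that

$$r+\alpha\|y\|^2(1+1/r)=1.$$

Choose the extra entry of $z$ so that $\|z\|^2=r$, and let $V=zy^{\mathrm T}/r$. Then $g=0$ and $h=0$, so the point is feasible. The second and third families of equations in (4.2) hold exactly. Since $0\le1/r-1\le6\alpha Y$, we obtain

$$v^*\le q_0\le6\alpha Y^2+Y(6\alpha Y)^2\le\beta^2/4. \tag{4.4}$$

Next consider any point at which $q_1,\dots,q_m\le e$, where $0\le e\le1$. Averaging the constraints gives $g\le e$. Thus $\|z\|^2\le1+e$ and $\|y\|^2\le2/\alpha$. The constraints also give $|h_j|\le k(e-g)/\eta$, and hence $2|y^{\mathrm T}h|\le M(e-g)$. From the identity

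$$\|V-zy^{\mathrm T}\|^2=\|V\|^2-\|y\|^2-2y^{\mathrm T}h+(\|z\|^2-1)\|y\|^2$$

we deduce that

$$\|V-zy^{\mathrm T}\|^2+W\le q_0+(M+2/\alpha)e. \tag{4.5}$$

Suppose that the left side of (4.5) is at most $\beta^2$. The first family in (4.2) gives

$$|(y_j-i)z_{c,j,i}|\le2\beta. \tag{4.6}$$

Let $i_j$ be an element of $\{1,\dots,s\}$ nearest to $y_j$. Then $|z_{c,j,i}|\le4\beta$ for all $i\ne i_j$. If these indices violated (4.1) at some $c$, we would have $u_{j,i_j}(c)=1$ for all $j$. The third family in (4.2) would then give $|S_{c,j+1}-S_{c,j}|\le(4s+1)\beta$. As $|S_{c,1}-\mu|\le\beta$ and $S_{c,k+1}=0$, this leads to the contradiction

$$\mu\le\beta+k(4s+1)\beta\le6ks\beta<\mu.$$

Therefore, if (4.1) has no solution, (4.5) with $e=\varepsilon$ shows that every $\varepsilon$-solution has $q_0>3\beta^2/4$. If (4.1) has a solution, (4.4) shows that every $\varepsilon$-solution has $q_0\le\beta^2/2$.

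For fixed $k$ and $d=O(\log s)$, we have $n=O(s\log s)$ and $L=O(\log n)$. The problem (4.3) can be written down in time $s^{2+o(1)}$. Given an $\varepsilon$-solution rounded to $O(\log n)$ digits, the two cases can be distinguished in the same time. Since $k\ge3$, an algorithm as in the theorem would solve the $k$-orthogonal vectors problem in time $O(s^{k-\delta'})$, with $\delta'=\frac12\min\{\delta,1\}$, for every $C$. This contradicts the hypothesis. □

The same example shows, without any hypothesis, that the stationary points counted in (1.4) can include many real local solutions.

**Corollary 4.2.** *For each fixed $m\ge3$ and infinitely many $n$, there is a strictly feasible problem with $m$ ellipsoidal constraints that has $\Omega(n^{m-1})$ local solutions, lying in different components of a feasible sublevel set of the objective.*

**Proof.** In (4.3) take $d=1$ and $u_{j,i}=1$ for all $j$ and $i$. Omit from $W$ the equation with $j=k$ in the third family of (4.2). Then $n=O(s)$. The argument for (4.4) gives a feasible point with $q_0\le\beta^2/4$ for every $y\in\{1,\dots,s\}^k$.

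At any feasible point with $q_0\le\beta^2$, inequality (4.5) gives $S_{1,j}\ge\mu-k\beta>4s\beta$ for $j\le k$. By (4.6), no $y_j$ is half an odd integer. So this compact semialgebraic sublevel set has at least $s^k$ components on which $q_0$ takes a value at most $\beta^2/4$. A minimizer of $q_0$ on such a component is a local solution. □

## 5. Discussion

Under the strong exponential time hypothesis, Theorems 3.1 and 4.1 place the best exponent of $n$ between $m-1$ and $m+\kappa$ for every $m\ge4$. The upper bound allows nonconvex constraints and exponentially small errors. The lower bound already holds for ellipsoids and inverse polynomial errors. So convexity of the feasible region, or a willingness to accept such errors, can improve the exponent by at most an additive constant.

We have not tried to make $\kappa$ small, and the working precision in our proofs is far greater than one would use in practice. In particular, for $m=2$ we claim no improvement on the eigenvalue method of Sakaue, Nakatsukasa, Takeda and Iwata (2016). The gain is in the growth of the exponent with $m$.

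The algorithm is randomized, and it does not decide whether nonconvex constraints can be satisfied exactly. We do not know whether a deterministic algorithm, or an exact feasibility test, can run in time $n^{m+O(1)}L^{O(1)}$. It would also be interesting to know whether the exponent $m-1$, which is the number of negative eigenvalues in the model problem of Section 4, can be attained.
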